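# EXACTLY OPTIMAL DIAGONALIZATION STRATEGIES FOR LINEARLY CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diagonalization method applies an optimization algorithm, in stages, to finer and finer discretizations of a design problem. For first order discretizations, a uniformly linearly convergent algorithm and polynomial work per iteration, He and Polak formulated the choice of a cheapest strategy as a mixed integer program. They solved it in closed form under three restrictions: equal error-reduction ratios, real iteration counts and monomial work. We remove the first restriction together with either one of the other two. In both cases we obtain an exact solution, with a number of stages equal to one of two explicitly determined consecutive integers. With all three restrictions removed, we find a two-term expansion of the optimal work for small tolerances, and the exact iteration count in all but a bounded number of stages. We also show that the program, with one constant halved, gives the exact worst-case work even when closed-loop rules are admitted. Finally, the unimodality in the number of stages which He and Polak observed holds for monomial work, but can fail for polynomial work with integer iteration counts.

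## KEY WORDS

diagonalization, worst-case work, multilevel optimization, mixed integer programming, unimodality.

## 1. INTRODUCTION

Design specifications which must hold over an interval of time or frequency lead to problems such as

$$\min_{x\in X}\ \max_{\omega\in I}\ \phi(x,\omega). \tag{1.1}$$

To compute with (1.1), one replaces $I$ by a grid of about $q$ points. When $\phi$ is Lipschitz continuous in $\omega$, the resulting error is of order $1/q$, while the work $w(q)$ of one iteration grows with $q$. It is therefore natural to refine the grid as the computation proceeds. A closed-loop rule, as in [Kle.1], does so in response to observed progress. An open-loop rule, or *diagonalization strategy*, prescribes a number of stages $s$ and, for each stage $i$, a grid parameter $q_i$ and an iteration count $n_i$.

He and Polak [He.1] posed the search for a cheapest strategy as a mixed integer program $\mathbf D$, built on a sufficient condition for the required error reduction. Their closed-form result [He.1, Theorem 4.2] locates the optimal number of stages between two consecutive integers. It applies when (a) all stages reduce the estimated error by the same ratio, (b) the $n_i$ are real, and (c) $w$ is a monomial. For $\mathbf D$ itself they used numerical global optimization. They reported, but could not prove, that the optimal work with $s$ stages is unimodal in $s$.

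Later work has gone in several directions. Polak and Royset [Pol.1] treat a program of the same kind numerically in order to select sample sizes. Asymptotically optimal divisions of a budget between one discretization level and its iterations are given in [Roy.1, Roy.2]. Weissmann, Wilson and Zech [Wei.1] study the error recursion in which every $n_i=1$, and obtain schedules which are optimal within a constant factor. Van Dessel and Glineur [Van.1] optimize the accuracy of each iteration when the number of iterations is given. Richardson, Marusenko and Friedlander [Ric.1] give conditions under which dyadic refinement is cheaper than a single grid. Ardestani-Jaafari, Hare and Huang [Ard.1] optimize real iteration counts on prescribed levels, under sublinear convergence bounds. For multilevel Monte Carlo estimation, optimal and geometric hierarchies are compared in [Haj.1]. We know of no earlier exact solution of $\mathbf D$, in which $s$, the $n_i$ and the $q_i$ are all free and the problem is not convex.

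In Section 2 we show that $\mathbf D$, with one constant halved, describes the worst case exactly. In Section 3 we solve it without (a) and (c), and in Section 4 without (a) and (b). The latter section also proves unimodality for monomial work. In Section 5 we drop all three restrictions, disprove unimodality, and determine the structure of the optimal strategies for small tolerances. Some elementary inequalities are deferred to the Appendix.

## 2. THE WORST-CASE DIAGONALIZATION PROBLEM

Let $X\subset\mathbb R^d$ be a compact box, and let $\psi,\psi_q:\mathbb R^d\to\mathbb R$, $q>0$, be locally Lipschitz continuous, with minimum values $\hat\psi,\hat\psi_q$ on $X$. We call $\psi(x)-\hat\psi$ the *error* at $x$. One iteration with parameter $q$ replaces $x$ by $A(x,\psi_q,X)$. Our hypotheses are those of [He.1].

**Assumption 2.1.** For some $K>0$, $|\psi(x)-\psi_q(x)|\le K/q$ for all $x$ and $q$. ■

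**Assumption 2.2.** For some $\theta\in(0,1)$, $\psi_q(A(x,\psi_q,X))-\hat\psi_q\le\theta(\psi_q(x)-\hat\psi_q)$ for all $x$ and $q$. ■

**Assumption 2.3.** An iteration with parameter $q$ costs $w(q)=\sum_{j=1}^p c_jq^{\beta_j}$, where $c_j>0$ and $1\le\beta_1<\dots<\beta_p$ are integers. ■

We write $\beta=\beta_p$, $c=c_p$ and $\lambda=\ln(1/\theta)$. Fix $a>0$. Given $r_0>0$, we associate with a strategy $(s,\{n_i\},\{q_i\})$ the numbers

$$r_i=\theta^{n_i}r_{i-1}+a/q_i,\qquad i=1,\dots,s. \tag{2.1}$$

**Optimal Diagonalization Problem 2.1.** For $r_0>0$ and $\varepsilon\in(0,1)$, solve

$$\mathbf D(r_0,\varepsilon):\quad \hat W(\varepsilon)\triangleq\min\Big\{\sum_{i=1}^s n_iw(q_i)\ \Big|\ r_s\le\varepsilon r_0,\ \ s,n_i\in\mathbb N_+,\ q_i>0\Big\}. \tag{2.2}$$

The infimum over strategies with exactly $s$ stages will be denoted by $W_s$. ■

Deleting a stage with $r_i\ge r_{i-1}$ saves work and preserves feasibility. Once all such stages are deleted, $q_i>a/r_0$ for all $i$, so that every iteration costs more than $w(a/r_0)$. A bound on the work then leaves finitely many vectors $(n_1,\dots,n_s)$ and confines the $q_i$ to a compact set. Hence a solution exists. In any solution the $r_i$ decrease strictly, $r_s=\varepsilon r_0$ (otherwise $q_s$ could be lowered), and the first $i$ stages solve $\mathbf D(r_0,r_i/r_0)$.

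The problem in [He.1] is (2.2) with $a=4K$. The results of Sections 3–5 hold for every $a$, but the next theorem shows that the correct value is $2K$.

**Theorem 2.1.** Let $a=2K$, and let $w$ satisfy Assumption 2.3.

(i) If Assumptions 2.1 and 2.2 hold and the initial error is at most $r_0$, then every strategy feasible for $\mathbf D(r_0,\varepsilon)$ ends with error at most $\varepsilon r_0$.

(ii) For every $\eta>0$ there are a box $X\subset\mathbb R^2$, convex piecewise affine functions $\psi,\psi_q$ and a map $A$ satisfying Assumptions 2.1 and 2.2, and a point $x_0\in X$ with error $r_0$, with the following property. Any sequence of iterations which starts at $x_0$ and ends with error at most $\varepsilon r_0$ costs at least $(1+\eta)^{-\beta}\hat W(\varepsilon)$, however its parameters are selected.

**Proof:** (i) If $n$ iterations with parameter $q$ lead from $x$ to $x'$, then

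$$\psi(x')\le\theta^n\psi_q(x)+(1-\theta^n)\hat\psi_q+K/q\le\theta^n\psi(x)+(1-\theta^n)\hat\psi+2K/q .$$

Hence the error after stage $i$ is at most $r_i$.

(ii) Let $Q_j=(a/r_0)(1+\eta)^{j-1}$ and $\delta_j=K/Q_j$, $j=1,\dots,J$, where $J$ is such that $w(Q_J)\ge\hat W(\varepsilon)$. Define

$$h(v)=\delta_1\sum_{l=0}^{J+1}|v-l|,\qquad \psi(u,v)=[u+h(v)]_+,$$

$$\varphi_j(u,v)=\delta_j+\big[u+h(v)-2\delta_j[1-|v-j|]_+\big]_+ .$$

Since $-2[1-|z|]_+=2|z|-|z-1|-|z+1|$ and $\delta_j\le\delta_1$, these functions are convex. Also, $|\varphi_j-\psi|\le\delta_j$.

Let $X=[-U,U]\times[0,J]$, where $U$ exceeds both $r_0/(1-\theta)$ and $\max_{[0,J]}h$. The minimum values of $\psi$ and $\varphi_j$, on $X$ as well as on $\mathbb R^2$, are $0$ and $\delta_j$. For $q\le Q_J$, let $j$ be the least index with $Q_j\ge q$, put $\psi_q=\varphi_j$, and let

$$A(x,\varphi_j,X)=\big(\min\{U,\ 2\delta_j+\theta(\varphi_j(x)-\delta_j)-h(j)\},\ j\big).$$

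For $q>Q_J$, put $\psi_q=\psi$ and let $A$ return a minimizer. Both assumptions hold. Take $x_0=(r_0-h(0),0)$.

Consider a sequence of iterations which ends with error at most $\varepsilon r_0$. If it uses some $q>Q_J$, there is nothing to prove. Otherwise split it into maximal runs with a common index $j$. Such a run starts at a point whose second coordinate is an integer other than $j$, and there $\varphi_j-\delta_j$ equals the error $E$. After $n$ iterations of the run the error is exactly $\theta^nE+a/Q_j$. The truncation at $U$ is never active, because $a/Q_j\le r_0$ keeps all errors below $r_0/(1-\theta)$.

A run with $j=1$ ends with error greater than $r_0$. Discard the last such run, if there is one, and everything before it. The remaining runs, with parameters $Q_j$, form a feasible strategy for $\mathbf D(r_0,\varepsilon)$. Each of their iterations used some $q>Q_j/(1+\eta)$, and hence cost at least $(1+\eta)^{-\beta}w(Q_j)$. ■

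**Remark 2.1.** The example in (ii) does not depend on the rule which selects the parameters. Thus, over the class defined by Assumptions 2.1–2.3, closed-loop and randomized rules have no worst-case advantage. For monomial work, the passage from $4K$ to $2K$ divides $\hat W$ by $2^\beta$. ■

## 3. THE PROBLEM WITH REAL ITERATION COUNTS

In this section $w$ is any function satisfying Assumption 2.3, and the $n_i$ are positive reals. In terms of the *lengths* $t_i=\lambda n_i$, and apart from the factor $1/\lambda$ in the work, the problem becomes

$$\mathbf{RD}(r_0,\varepsilon):\quad\min\Big\{\sum_{i=1}^st_iw(q_i)\ \Big|\ r_i=e^{-t_i}r_{i-1}+a/q_i,\ r_s\le\varepsilon r_0,\ t_i,q_i>0,\ s\in\mathbb N_+\Big\}. \tag{3.1}$$

Let $b(q)\triangleq qw'(q)/w(q)$. This is a weighted mean of the $\beta_j$, and its derivative with respect to $\ln q$ is the corresponding variance. Hence $b$ is nondecreasing, $1\le b\le\beta$, and

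$$q'/q\le w(q')/w(q)\le(q'/q)^{b(q')},\qquad q\le q'. \tag{3.2}$$

With $y_i\triangleq b(q_i)t_i$, the stationarity conditions for (3.1) will turn out to be

$$r_{i-1}q_i/a=e^{t_i}/y_i, \tag{3.3a}$$

$$r_i=(a/q_i)(1+1/y_i)=r_{i-1}e^{-t_i}(1+y_i), \tag{3.3b}$$

$$w(q_{i+1})=(1+y_i)\,w(q_i). \tag{3.3c}$$

Given (3.3a), relation (3.3b) merely restates the recursion for $r_i$.

**Definition 3.1.** The *extremal* with parameter $\tau\ge1$ is the following infinite sequence of stages. Set $t_1=\tau$, and let $q_1$ solve $q\,b(q)=ae^\tau/(\tau r_0)$. Given stage $i$, obtain $r_i$ and $q_{i+1}$ from (3.3b-c), and let $t_{i+1}$ be the root greater than $1$ of $e^t/t=r_iq_{i+1}b(q_{i+1})/a$. ■

By Lemma A.1 this root exists, and along every extremal

$$y_i\ge3b(q_i)-1,\qquad r_i<r_{i-1},\qquad i\ge2. \tag{3.4}$$

To compare extremals, we write $(r,q)\prec(r',q')$ when $q<q'$ and $r\,w(q)^2\le r'w(q')^2$. Lemma A.2 gives conditions under which a stage preserves this order.

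**Lemma 3.1.** (i) For $i\ge1$, $r_i(\tau)$ is continuous, strictly decreasing, and tends to $0$ as $\tau\to\infty$.

(ii) There is a $\bar\tau>1$ such that

$$r_1/r_0\le(1+y_1)^{-1/y_1} \tag{3.5}$$

holds if and only if $\tau\ge\bar\tau$, with equality exactly at $\bar\tau$.

(iii) Let bars denote the extremal with parameter $\bar\tau$. Then $r_0=\bar r_0>\bar r_1>\cdots$, and $\bar r_i\le2^{1-(i-1)/\beta}r_0$.

**Proof:** (i) Continuity is clear from the construction. Both $q_1$ and $y_1$ increase strictly with $\tau$. Hence Lemma A.2 applies to the first stages of two extremals and then, by (3.4) and induction, to all later stages. This gives monotonicity. Finally, $r_i\le2a/q_i\le2a/q_1\to0$.

(ii) The left side of (3.5) decreases to $0$, while the right side is positive and increasing. At $\tau=1$ the left side is $(1+y_1)/e$, and (3.5) fails because $(1+y)^{1+1/y}>e$ for $y>0$.

(iii) Monotonicity follows from (3.4) and (3.5). By (3.2) and (3.3c), $\bar q_{i+1}\ge2^{1/\beta}\bar q_i$. Now use $\bar q_1>a/r_0$ and $\bar r_i\le2a/\bar q_i$. ■

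The barred extremal does not depend on $\varepsilon$. We use it to define

$$\bar s\triangleq\max\{i\ge0\mid\bar r_i\ge\varepsilon r_0\}\le1+\beta\log_2(2/\varepsilon). \tag{3.6}$$

A strategy will be called *$k$-optimal* if it solves (3.1) under the additional constraint $s\le k$.

**Lemma 3.2.** For every $k\ge1$ a $k$-optimal strategy exists. Any such strategy satisfies $r_s=\varepsilon r_0$ and (3.3a-b). If $s\ge2$, it is the initial part of an extremal with $\tau\ge\bar\tau$, and $s\le\bar s$.

**Proof:** Take a minimizing sequence with a fixed number of stages and strictly decreasing $r_i$. Then $q_i>a/r_0$, so the $t_i$ and $1/q_i$ are bounded and may be assumed to converge. Since the work is bounded, $1/q_i\to0$ forces $t_i\to0$. A limiting stage of length zero does not reduce the error. Discarding such stages leaves a $k$-optimal strategy.

As in Section 2, $r_s=\varepsilon r_0$. Let $\mu$ be the Lagrange multiplier of this constraint, whose gradient does not vanish, and let $\mu_i=\mu\exp(-t_{i+1}-\dots-t_s)$. Differentiation with respect to $q_i$ and $t_i$ gives

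$$t_iw'(q_i)=\mu_ia/q_i^2,\qquad w(q_i)=\mu_ie^{-t_i}r_{i-1}=\mu_{i-1}r_{i-1}.$$

The quotient of these equations is (3.3a). Moreover, for $i<s$, $w(q_{i+1})/w(q_i)=e^{t_i}r_i/r_{i-1}$, which is (3.3c).

Let $i<s$. Delete stage $i$ and lengthen stage $i+1$ by $t_i/(1+y_i)$. By (3.3c) the work is unchanged, so the final error cannot decrease. Thus $\exp(-t_i/(1+y_i))\ge r_i/r_{i-1}=e^{-t_i}(1+y_i)$, that is,

$$t_i\ge(1+1/y_i)\ln(1+y_i)>1 .$$

For $i=1$ this inequality is (3.5).

It remains to show that $t_s>1$ when $s\ge2$. Let $\sigma=q_{s-1}/q_s<1$. By Lemma A.1(i),

$$t_se^{-t_s}\le\sigma(1-\sigma)<\sigma e^{-\sigma}.$$

If $t_s\le1$, it follows that $t_s<\sigma$. Delete stage $s$ and lengthen stage $s-1$ by $t_s$. The work decreases, and the final error decreases by $(a/q_{s-1})(e^{-t_s}+\sigma-1)>0$, a contradiction.

Thus the strategy follows an extremal with $\tau\ge\bar\tau$. Lemma 3.1(i) gives $\varepsilon r_0=r_s\le\bar r_s$, so $s\le\bar s$. ■

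**Lemma 3.3.** If a $k$-optimal strategy has $s<k$ stages, then $s\ge\bar s-1$.

**Proof:** We may assume that $\bar s\ge3$. Then $r_1\le\bar r_1$: for $s\ge2$ because $\tau\ge\bar\tau$, and for $s=1$ because $r_1=\varepsilon r_0\le\bar r_3$. Let $\Delta=\ln(r_0/\bar r_1)$. Then $t_1>\ln(r_0/r_1)\ge\Delta$, and equality in (3.5) gives $\bar t_1=(1+\bar y_1)\Delta$.

Insert the stage $(\bar t_1,\bar q_1)$ at the beginning, and shorten the former first stage by $\Delta$. The final error is unchanged, and the work changes by $\Delta[w(\bar q_2)-w(q_1)]$. Since $s<k$, optimality gives

$$q_1\le\bar q_2. \tag{3.7}$$

If $t_1<1$, then $s=1$ and $y_1<\bar y_2$, so that $r_1>\bar r_2$ by (3.3b). This contradicts $r_1\le\bar r_3$. Hence the strategy is the initial part of an extremal.

Next we show that $\bar y_2\ge\bar y_1$. If not, then $b(\bar q_2)<\bar y_1$, and (3.2) gives $\bar q_2/\bar q_1>(1+\bar y_1)^{1/\bar y_1}=r_0/\bar r_1$. By (3.3a), $e^{\bar t_2}/\bar t_2>e^{\bar t_1}/\bar t_1$. Hence $\bar t_2>\bar t_1$ and $\bar y_2>\bar y_1$, a contradiction.

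By (3.2), $\bar q_1/\bar q_2\ge1/(1+\bar y_1)$. Using (3.3b-c) and the fact that $(1+y)^3/y$ increases for $y\ge1$, we obtain

$$\frac{\bar r_2\,w(\bar q_3)^2}{r_0\,w(\bar q_2)^2}\ \ge\ (1+\bar y_1)^{-1/\bar y_1}\,\frac{\bar y_1}{(1+\bar y_1)^2}\,\frac{(1+\bar y_2)^3}{\bar y_2}\ \ge\ (1+\bar y_1)^{1-1/\bar y_1}\ \ge\ 1 .$$

Together with (3.7), this shows that $(r_0,q_1)\prec(\bar r_2,\bar q_3)$. Now apply Lemma A.2 repeatedly, comparing stage $i$ with barred stage $i+2$, which satisfies (3.4). We get $\varepsilon r_0=r_s>\bar r_{s+2}$, and hence $s+2>\bar s$. ■

By [He.1, Lemma 3.1], problem (3.1) with $s=1$ has a unique solution, obtained by minimizing a strictly convex function of one variable. Call it $S_1$. For $2\le s\le\bar s$, Lemma 3.1 shows that $r_s(\tau)=\varepsilon r_0$ has exactly one root $\tau\ge\bar\tau$. Let $S_s$ consist of the first $s$ stages of the corresponding extremal.

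**Theorem 3.1.** Let $w$ satisfy Assumption 2.3.

(i) $\mathbf{RD}(r_0,\varepsilon)$ has a solution. If $\bar s\le1$, the only solution is $S_1$. If $\bar s\ge2$, every solution is either $S_{\bar s-1}$ or $S_{\bar s}$.

(ii) The work $V_k$ of a $k$-optimal strategy decreases strictly with $k$ until it reaches the optimal value of $\mathbf{RD}(r_0,\varepsilon)$.

**Proof:** (i) By Lemma 3.2, $V_k$ is constant for $k\ge\max\{1,\bar s\}$, so a solution exists. A solution is $k$-optimal for all large $k$, and Lemmas 3.2 and 3.3 identify it.

(ii) If $V_{k+1}=V_k$, then a $k$-optimal strategy is also $(k+1)$-optimal. Lemma 3.3 gives $k+1\ge\bar s$, so $V_{k+1}$ is the optimal value. ■

The global solution therefore requires only one-dimensional searches.

**Algorithm 3.1.**

*Data:* $a$, $w$, $\theta$, $r_0$, $\varepsilon$.

*Step 1:* Find $\bar\tau$ by bisection on (3.5). Generate its extremal until $\bar s$ is known.

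*Step 2:* If $\bar s\le1$, select $S_1$. Otherwise compute $S_{\bar s-1}$ and $S_{\bar s}$, and select the cheaper one.

*Step 3:* Set $n_i=t_i/\lambda$ and stop. ■

**Remark 3.1.** If the solution has at least two stages, then all $n_i>1/\lambda$. Rounding them upward gives a feasible strategy for $\mathbf D(r_0,\varepsilon)$ with work at most $(1+\lambda)\hat W(\varepsilon)$. ■

**Remark 3.2.** For monomial work, (3.3a-c) allow $t_{i+1}=t_i$ only when $1+y_i=\exp(y_i/(\beta+1))$. This is the equation which defines the ratio $\hat\alpha_\beta$ of [He.1]. The strategy of [He.1, Theorem 4.2] has equal lengths. Hence, if it has two or more stages, it can solve $\mathbf{RD}(r_0,\varepsilon)$ only when $\varepsilon$ is an integer power of $\hat\alpha_\beta$. ■

## 4. THE INTEGER PROBLEM WITH MONOMIAL WORK

We now return to integer $n_i$ and take $w(q)=cq^\beta$. Let $\gamma=1/(\beta+1)$ and $\rho=\theta^{1-\gamma}$. For $\mathbf n=(n_1,\dots,n_s)$, put

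$$k_i=n_{i+1}+\dots+n_s,\qquad N=k_0,\qquad\Gamma(\mathbf n)=\sum_{i=1}^sn_i^\gamma\rho^{k_i}. \tag{4.1}$$

The $q_i$ can be eliminated by a standard allocation argument; compare [Wei.1, Lemma 3.8].

**Lemma 4.1.** The vector $\mathbf n$ belongs to a feasible strategy if and only if $\theta^N<\varepsilon$. In that case the least work is $c(a/r_0)^\beta\,\Gamma(\mathbf n)^{\beta+1}/(\varepsilon-\theta^N)^\beta$, and it is attained at

$$q_i=\frac{a\,\Gamma(\mathbf n)}{r_0(\varepsilon-\theta^N)}\Big(\frac{\theta^{k_i}}{n_i}\Big)^{\gamma}. \tag{4.2}$$

**Proof:** The constraint is $a\sum\theta^{k_i}/q_i\le r_0(\varepsilon-\theta^N)$. By Hölder's inequality, $\Gamma(\mathbf n)\le(\sum n_iq_i^\beta)^\gamma(\sum\theta^{k_i}/q_i)^{1-\gamma}$. Both inequalities become equalities at (4.2). ■

Define

$$G=\min_{n\in\mathbb N_+}\frac{n^\gamma}{1-\rho^n},\qquad C=cG^{\beta+1}(a/r_0)^\beta,\qquad N^*=\frac{(\beta+1)\ln\varepsilon}{\ln\theta}. \tag{4.3}$$

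Let $\mathcal M$ be the set of minimizers in (4.3). The derivative of the minimand has the sign of $\gamma-z/(e^z-1)$, where $z=n\ln(1/\rho)$. Thus the minimand first decreases and then increases, and $\mathcal M$ consists of one integer or two consecutive ones. In this section we put $m=\max\mathcal M$ and $s^*=N^*/m$.

Reading the stages backward, we identify $\mathbf n$ with the path $0=l_0<l_1<\dots<l_s=N$, where $l_j=k_{s-j}$. Give the arc $(k,l)$ the weight $\kappa(k,l)=\rho^k(l-k)^\gamma$. The path then has weight $\Gamma(\mathbf n)$. Since $\kappa(k,l)\ge G(\rho^k-\rho^l)$,

$$\Gamma(\mathbf n)\ge G(1-\rho^N),\quad\text{with equality if and only if all }n_i\in\mathcal M. \tag{4.4}$$

In particular, the *uniform path* $0,m,\dots,jm$ is a lightest path to $jm$. We denote its weight by $L_j$.

**Lemma 4.2.** A feasible strategy with $N$ iterations costs at least $C\Lambda(N)$, where

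$$\Lambda(N)=(1-\rho^N)^{\beta+1}/(\varepsilon-\theta^N)^\beta .$$

This bound is attained by (4.2) when all $n_i\in\mathcal M$. On $\{N\mid\theta^N<\varepsilon\}$, the function $\Lambda$ decreases strictly to $\Lambda(N^*)=\varepsilon^{-\beta}-1$, and then increases strictly toward $\varepsilon^{-\beta}$.

**Proof:** The bound follows from Lemma 4.1 and (4.4). With $z=\theta^{\gamma N}$ we have $\Lambda=(1-z^\beta)^{\beta+1}/(\varepsilon-z^{\beta+1})^\beta$, and

$$\frac{d\ln\Lambda}{dz}=\frac{\beta(\beta+1)z^{\beta-1}(z-\varepsilon)}{(1-z^\beta)(\varepsilon-z^{\beta+1})}.$$

The value $z=\varepsilon$ corresponds to $N=N^*$. ■

The proof below uses the path-swapping argument for Monge weights [Agg.1]. Our weights need not be Monge, so short arcs require a separate argument. Call $v\in\mathbb N_+$ *long* if $\theta\le v/(v+1)$. Since the uniform path to $2m$ is lightest, Lemma A.4 shows that $m$ is long.

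**Theorem 4.1.** Let $w(q)=cq^\beta$.

(i) $W_s<W_{s-1}$ for $2\le s\le s^*$, and $W_s\le W_{s+1}$ for $s\ge s^*$. Hence $W_s$ is unimodal, and $\mathbf D(r_0,\varepsilon)$ has a solution with $\lfloor s^*\rfloor$ or $\lceil s^*\rceil$ stages.

(ii) Every solution satisfies $m\lfloor s^*\rfloor\le N\le m\lceil s^*\rceil$, and $n_i\in\mathcal M$ for all $i\ge\min\mathcal M$.

(iii) $C(\varepsilon^{-\beta}-1)\le\hat W(\varepsilon)<C\varepsilon^{-\beta}$.

**Proof:** Each $W_s$ is attained, because a bound on $\Gamma$ bounds $n_s$, then $n_{s-1}$, and so on.

(i) Let $2\le s\le s^*$, and take a path which attains $W_{s-1}$. Suppose first that $N\le sm$. Then the uniform path to $sm$ is feasible and gives strictly less work. For $N<sm$ this follows from Lemma 4.2. For $N=sm$ it follows from (4.4), since some $n_i$ exceeds $m$.

Suppose next that $N>sm$. Let $j\ge1$ be the least index with $l_j>(j+1)m$, so that $l_{j-1}\le jm$. Let $P$ be the weight of the first $j-1$ arcs. A path to $(j+1)m$ with $j$ arcs has an arc longer than $m$. Hence, by (4.4),

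$$L_j+\kappa(jm,(j+1)m)<P+\kappa(l_{j-1},(j+1)m).$$

By Lemma A.3,

$$\kappa(l_{j-1},(j+1)m)+\kappa(jm,l_j)\le\kappa(l_{j-1},l_j)+\kappa(jm,(j+1)m).$$

Adding, we find that $L_j+\kappa(jm,l_j)<P+\kappa(l_{j-1},l_j)$. The path $0,m,\dots,jm,l_j,\dots,N$ therefore has $s$ arcs and smaller weight. Thus $W_s<W_{s-1}$.

Now let $s\ge s^*$, and take a path which attains $W_{s+1}$. If $N\ge sm$, then the uniform path to $sm\ge N^*$ is feasible and no more expensive, by Lemma 4.2. If $N<sm$, let $j$ be the least index with $l_j<(j-1)m$. Then $j\ge2$ and

$$(j-2)m\le l_{j-1}<l_j<(j-1)m .$$

Put $u=l_{j-1}-l_{j-2}$ and $v=l_j-l_{j-1}$, and define $P$ as before. If $v$ is long, then (4.4) and Lemma A.3 give

$$L_{j-2}+\kappa((j-2)m,(j-1)m)\le P+\kappa(l_{j-1},(j-1)m),$$

$$\kappa((j-2)m,l_j)+\kappa(l_{j-1},(j-1)m)\le\kappa((j-2)m,(j-1)m)+\kappa(l_{j-1},l_j).$$

Their sum shows that the path $0,m,\dots,(j-2)m,l_j,\dots,N$, which has $s$ arcs, is no heavier.

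If $v$ is not long, Lemma A.4 shows that the weight decreases either on merging the two arcs, or, with $u\ge2$, on replacing $(u,v)$ by $(u-1,v+1)$. The second alternative contradicts the choice of the path. The first yields a lighter path with $s$ arcs. In all cases $W_s\le W_{s+1}$.

(ii) If $N$ lay outside the stated interval, the uniform path to the nearer end point would be cheaper, by Lemma 4.2.

For the second assertion we use the pigeonhole argument familiar from knapsack problems, followed by an adjacent interchange. Let $m_0=\min\mathcal M$, and suppose that $s\ge m_0$. Some consecutive block of $n_1,\dots,n_{m_0}$ has a sum divisible by $m_0$. This block could be replaced by copies of $m_0$, so by (4.4) all its entries lie in $\mathcal M$. Furthermore, interchanging $n_i$ and $n_{i+1}$ cannot decrease $\Gamma$, which means that

$$n_{i+1}^\gamma/(1-\rho^{n_{i+1}})\le n_i^\gamma/(1-\rho^{n_i}).$$

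Hence $n_i\in\mathcal M$ implies $n_{i+1}\in\mathcal M$.

(iii) Apply Lemma 4.2, using the uniform path to $m\lceil s^*\rceil$ for the upper bound. ■

By Lemma 4.1 and Theorem 4.1(ii), the following algorithm solves the mixed integer problem exactly. It uses $O((N^*+m)^2)$ arithmetic operations, comparisons and evaluations of powers.

**Algorithm 4.1.**

*Data:* $a$, $\beta$, $\theta$, $r_0$, $\varepsilon$.

*Step 1:* Compute $m$ and $s^*$. Set $\Gamma_0=0$.

*Step 2:* For $N=1,\dots,m\lceil s^*\rceil$, set $\Gamma_N=\min_{1\le n\le N}\{n^\gamma+\rho^n\Gamma_{N-n}\}$, and store a minimizer.

*Step 3:* Minimize $\Gamma_N^{\beta+1}/(\varepsilon-\theta^N)^\beta$ over $m\lfloor s^*\rfloor\le N\le m\lceil s^*\rceil$, subject to $\theta^N<\varepsilon$.

*Step 4:* Recover $n_s,n_{s-1},\dots,n_1$ from the stored minimizers, compute the $q_i$ from (4.2), and stop. ■

## 5. THE INTEGER PROBLEM WITH POLYNOMIAL WORK

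Theorems 3.1(ii) and 4.1(i) justify increasing the number of stages until the work stops falling. When the $n_i$ are integers and $w$ is not a monomial, this procedure can fail.

**Proposition 5.1.** Let $a=1$, $\theta=0.01$, $r_0=100$, $\varepsilon r_0=1.015$ and $w(q)=q+q^{2000}$. Then $W_3<W_1<W_2$.

**Proof:** Write $\delta_i=1/q_i$. In a feasible strategy $\delta_s<1.015$. Hence each iteration of the last stage costs more than $0.985$, and $n_s\ge3$ costs more than $2.9$.

*One stage.* If $n_1=1$, then $\delta_1\le0.015$ and the work exceeds $66$. If $n_1=2$, the best choice is $\delta_1=1.005$. Hence $W_1=2/1.005+2(1.005)^{-2000}\in(1.990,1.991)$.

*Two stages.* If $n_2=2$, then $\delta_2\le1.005-10^{-4}(r_1-100)$, and the first stage costs more than $1/r_1$. Put $\zeta=2\cdot10^{-4}/1.005^2$. By convexity of $2/\delta$, the work exceeds

$$2/1.005+\zeta(r_1-100)+1/r_1\ \ge\ 2/1.005+2\sqrt\zeta-100\zeta\ >\ 1.998 .$$

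If $n_2=1$ and $\delta_2\le0.999$, the work exceeds $e^2$. If $n_2=1$ and $\delta_2>0.999$, then $r_1<1.6$. The first stage then costs more than $1/0.6$ if $n_1=1$, and more than $2/1.6$ otherwise, so the total exceeds $2.2$. Thus $W_2\ge1.998$.

*Three stages.* Take $n_1=n_2=n_3=1$ and $(\delta_1,\delta_2,\delta_3)=(9,\,1.2,\,1.002)$. Then $(r_1,r_2,r_3)=(10,\,1.3,\,1.015)$, and the work is less than $1.97$. ■

Nevertheless, irregular iteration counts are confined to a bounded number of initial stages. Let $p\ge2$, and define $\gamma,\rho,G,\mathcal M,C,N^*$ from the leading term $cq^\beta$ of $w$. Let $c'q^{\beta'}$ be the term of next highest degree, and put

$$m_0=\min\mathcal M,\qquad\nu=\gamma\beta',\qquad H=\frac{m_0^{1-\nu}}{1-\theta^{\nu m_0}},\qquad Q=\frac{aG}{\varepsilon r_0}.$$

**Theorem 5.1.** Let $w$ satisfy Assumption 2.3 with $p\ge2$, and let $w,\theta,a,r_0$ be fixed.

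(i) As $\varepsilon\to0$, $\ \hat W(\varepsilon)=cG\,Q^\beta+(c'H+o(1))\,Q^{\beta'}$.

(ii) There is a constant $B$, independent of $\varepsilon$, such that every solution of $\mathbf D(r_0,\varepsilon)$ satisfies

$$n_i\le B\ \text{ for all } i,\qquad n_i=m_0\ \text{ for } i>B,\qquad|s-N^*/m_0|\le B .$$

Given $\mathbf n$, the $q_i$ of a solution are uniquely determined by

$$n_iq_i^2w'(q_i)=\mu\,\theta^{k_i}, \tag{5.1}$$

where $\mu>0$ is chosen so that $r_s=\varepsilon r_0$.

**Proof:** (i) Take $s=\lceil N^*/m_0\rceil$, $n_i=m_0$ and $q_i=Q(\theta^{k_i}/m_0)^\gamma$. With $z=\theta^{\gamma N}\le\varepsilon$ we get $r_s/r_0=z^{\beta+1}+\varepsilon(1-z^\beta)\le\varepsilon$. Summing one geometric series for each term of $w$, we obtain

$$\hat W(\varepsilon)\le cGQ^\beta+(c'H+o(1))Q^{\beta'}. \tag{5.2}$$

Now consider any sequence of solutions with $\varepsilon\to0$. Then $N\to\infty$. Write $q_i=\xi_iQ(\theta^{k_i}/n_i)^\gamma$ and $g_i=n_i^\gamma\rho^{k_i}$. Feasibility gives $\sum g_i/\xi_i\le G$, and (5.2) gives $\sum g_i\xi_i^\beta\le G+o(1)$. The functions

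$$\Phi(\xi)=\gamma(\xi^\beta+\beta/\xi)-1,\qquad R(n)=n^\gamma-G(1-\rho^n)$$

are nonnegative, and $\sum g_i=G(1-\rho^N)+\sum\rho^{k_i}R(n_i)$. Consequently

$$\sum g_i\Phi(\xi_i)+\sum\rho^{k_i}R(n_i)\le G\rho^N+o(1)\to0. \tag{5.3}$$

The function $R$ is bounded away from zero outside $\mathcal M$, and $\Phi(\xi)\to0$ only if $\xi\to1$. We claim that, for every fixed $L$, there are eventually at least $L$ stages, and that the last $L$ of them have $n_i\in\mathcal M$ and $\xi_i\to1$. Indeed, if this holds for some $L\ge0$, then these stages contain a bounded number of iterations. There is therefore a preceding stage, its factor $\rho^{k_i}$ is bounded away from zero, and (5.3) proves the claim for $L+1$.

Let $\tilde R(n)=n^{1-\nu}-H(1-\theta^{\nu n})$. Then $\tilde R(m_0)=0$, and by Lemma A.5, $\tilde R>0$ on $\mathcal M\setminus\{m_0\}$. Keeping only the last $L$ stages, we find that

$$Q^{-\beta'}\sum n_iq_i^{\beta'}=\sum\xi_i^{\beta'}n_i^{1-\nu}\theta^{\nu k_i}\ge H(1-\theta^{\nu L})+\tilde R(n_s)-o(1).$$

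By Lemma 4.2, $c\sum n_iq_i^\beta\ge cGQ^\beta-C$. Since $L$ is arbitrary, comparison with (5.2) proves (i). It also shows that eventually $n_s=m_0$.

(ii) Relation (5.1) is the Lagrange condition for the $q_i$. It determines them because $q^2w'(q)$ is strictly increasing.

By the preceding argument, there is an $\bar\varepsilon\in(0,1)$ such that every solution with $\varepsilon<\bar\varepsilon$ has $n_s=m_0$. Take a solution for an arbitrary $\varepsilon$, and let $j\ge0$ be the last index with $r_j\ge\bar\varepsilon r_0$. Initial parts of solutions are solutions, so $n_i=m_0$ for $i>j$. The first $j$ stages cost at most $\hat W(\bar\varepsilon)$, and hence

$$n_1+\dots+n_j\le\hat W(\bar\varepsilon)/w(a/r_0).$$

This proves the assertions about the $n_i$.

If $j=s$, then both $s$ and $N^*$ are bounded. If $j<s$, then $r_{j+1}>\theta^{m_0}\bar\varepsilon r_0$, so $w(q_{j+1})\le\hat W(\theta^{m_0}\bar\varepsilon)$. Thus $q_{j+1}$ lies between two positive constants. So does $\varepsilon q_s$, because $q_s>a/(\varepsilon r_0)$ and $cq_s^\beta\le\hat W(\varepsilon)=O(\varepsilon^{-\beta})$. By (5.1),

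$$\theta^{-m_0(s-j-1)}=\frac{q_s^2w'(q_s)}{q_{j+1}^2w'(q_{j+1})},$$

and the right side lies between two constant multiples of $\varepsilon^{-(\beta+1)}=\theta^{-N^*}$. Taking logarithms bounds $|s-N^*/m_0|$. ■

## 6. CONCLUSION

Under Assumptions 2.1–2.3, the least work which guarantees a given error reduction is the value of $\mathbf D(r_0,\varepsilon)$ with $a=2K$. Algorithm 3.1 solves this problem for real iteration counts and polynomial work. Algorithm 4.1 solves it for integer counts and monomial work. Neither restricts the reduction ratios.

For integer counts and non-monomial work our result is structural. The number of candidate vectors $\mathbf n$ is bounded independently of $\varepsilon$, but we have not estimated the constant $B$, and we do not claim an efficient exact algorithm for that case. The lower bound of Theorem 2.1 concerns the whole class of problems and iteration maps; a particular algorithm may need less work.

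## 7. APPENDIX: TECHNICAL RESULTS

**Lemma A.1.** Let $q,y>0$, $r=(a/q)(1+1/y)$ and $w(q')=(1+y)w(q)$. Put $\sigma=q/q'$, $b=b(q')$ and $Z=rq'b/a$. Then

(i) $Z\ge1/[\sigma(1-\sigma)]\ge4$;

(ii) the root $t>1$ of $e^t/t=Z$ satisfies $e^t>1+bt$ and $bt\ge3b-1$.

**Proof:** By (3.2),

$$Z=\frac{b}{\sigma[1-w(q)/w(q')]}\ge\frac{b}{\sigma(1-\sigma^b)} .$$

Since $1-\sigma^b\le b(1-\sigma)$, (i) follows. The last denominator is largest at $\sigma^b=1/(1+b)$, so $Z\ge(1+b)^{1+1/b}$. In particular, $e^t>(1+b)t>1+bt$.

Let $u=1/b\in(0,1]$. The inequality $\ln z\ge\ln(5/2)+1-5/(2z)$, at $z=1+1/u$, gives

$$t-\ln t\ge(1+u)\ln(1+1/u)\ge(1+u)\ln(5/2)+1-3u/2 .$$

The affine function on the right exceeds the convex function $(3-u)-\ln(3-u)$ at $u=0$ and at $u=1$, because $7.5>e^2$ and $12.5>e^{5/2}$. It therefore does so on $[0,1]$. As $t-\ln t$ increases for $t>1$, we conclude that $t\ge3-u$. ■

**Lemma A.2.** Let $y\ge1$, $b=b(q)$ and $rq/a=e^{y/b}/y$. Define $r_+=(a/q)(1+1/y)$ and $w(q_+)=(1+y)w(q)$. Let the primed quantities satisfy the same relations. Suppose that $(r,q)\prec(r',q')$, and that either $y'\ge y$ or $y'\ge3b'-1$. Then $r'_+<r_+$ and $(r_+,q_+)\prec(r'_+,q'_+)$.

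**Proof:** It is enough to prove that $r'_+<r_+$ and $r_+w(q_+)^2\le r'_+w(q'_+)^2$, since these imply $q_+<q'_+$. We have

$$r_+w(q_+)^2=a\,\frac{w(q)^2}{q}\,\frac{(1+y)^3}{y}=r\,w(q)^2e^{-y/b}(1+y)^3. \tag{A.1}$$

If $y'\ge y$, then plainly $r'_+<r_+$, and the middle expression in (A.1) increases with both $q$ and $y$.

Suppose now that $3b'-1\le y'<y$. The function $e^{-z/b'}(1+z)^3$ decreases for $z\ge3b'-1$, and $b\le b'$. The last expression in (A.1) therefore gives $r_+w(q_+)^2\le r'_+w(q'_+)^2$.

Next, the function $e^{z/b'}z^{-1}(1+1/z)^{2b'-1}$ has logarithmic derivative

$$\frac{z-b'}{b'z}-\frac{2b'-1}{z(1+z)}>0,\qquad z\ge3b'-1 .$$

Using (3.2), then $r\,w(q)^2\le r'w(q')^2$ and $b\le b'$, and then this monotonicity, we get

$$\Big(\frac{q'}{q}\Big)^{2b'-1}\ge\frac{w(q')^2/q'}{w(q)^2/q}\ge\frac{e^{y/b'}/y}{e^{y'/b'}/y'}>\Big(\frac{1+1/y'}{1+1/y}\Big)^{2b'-1}.$$

Hence $r'_+<r_+$. ■

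**Lemma A.3.** If $k\le k'<l'\le l$ are integers and $l'-k'$ is long, then

$$\kappa(k,l')+\kappa(k',l)\le\kappa(k,l)+\kappa(k',l').$$

**Proof:** We have $\partial\kappa(j,z)/\partial z=\gamma[\theta^j/(z-j)]^{1-\gamma}$. For $z\ge l'$ and integers $j\le k'$, the hypothesis gives $\theta\le(z-j)/(z-j+1)$. Hence this derivative is no larger at $j$ than at $j-1$. It is therefore no larger at $k'$ than at $k$. Integrate over $[l',l]$. ■

**Lemma A.4.** Let $u,v\in\mathbb N_+$. If

$$u^\gamma+\rho^uv^\gamma\le(u+v)^\gamma\quad\text{and}\quad u^\gamma+\rho^uv^\gamma\le(u-1)^\gamma+\rho^{u-1}(v+1)^\gamma,$$

then $v$ is long. (For $u=1$ the two hypotheses coincide.)

**Proof:** By the hypotheses and the concavity of $z^\gamma$,

$$\rho^uv^\gamma\le(u+v)^\gamma-u^\gamma\le v[u^\gamma-(u-1)^\gamma]\le v[\rho^{u-1}(v+1)^\gamma-\rho^uv^\gamma].$$

Rearranging gives $\rho\le[v/(v+1)]^{1-\gamma}$, that is, $\theta\le v/(v+1)$. ■

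**Lemma A.5.** If $m_0<m_1$ both belong to $\mathcal M$ and $0<\nu<1-\gamma$, then

$$m_0^{1-\nu}/(1-\theta^{\nu m_0})<m_1^{1-\nu}/(1-\theta^{\nu m_1}).$$

**Proof:** Let $f(\nu)$ be the logarithm of the ratio of the right side to the left side. Then $f(0+)=f(1-\gamma)=0$. With $z_j=\nu\lambda m_j/2$,

$$\nu^2f''(\nu)=(z_1/\sinh z_1)^2-(z_0/\sinh z_0)^2<0 .$$

Hence $f>0$ on $(0,1-\gamma)$. ■

## 8. REFERENCES

[Agg.1] A. Aggarwal, B. Schieber and T. Tokuyama, "Finding a Minimum-Weight k-Link Path in Graphs with the Concave Monge Property and Applications", *Discrete Comput. Geom.*, Vol. 12, pp. 263-280, 1994.

[Ard.1] A. Ardestani-Jaafari, W. Hare and Z. Huang, "Cost-Aware Iteration Allocation for Sequential Multi-Fidelity First-Order Optimization", arXiv:2610.14295, 2026.

[Haj.1] A.-L. Haji-Ali, F. Nobile, E. von Schwerin and R. Tempone, "Optimization of Mesh Hierarchies in Multilevel Monte Carlo Samplers", arXiv:1403.2480, 2014.

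[He.1] L. He and E. Polak, "Optimal Diagonalization Strategies for the Solution of a Class of Optimal Design Problems", Memorandum UCB/ERL M88/41, University of California, Berkeley, 1988, revised 1989.

[Kle.1] R. Klessig and E. Polak, "An Adaptive Precision Gradient Method for Optimal Control", *SIAM J. Control*, Vol. 11, pp. 80-93, 1973.

[Pol.1] E. Polak and J. O. Royset, "Efficient Sample Sizes in Stochastic Nonlinear Programming", *J. Comput. Appl. Math.*, Vol. 217, pp. 301-310, 2008.

[Ric.1] N. J. E. Richardson, N. Marusenko and M. P. Friedlander, "Multiscale Methods for Discretized Continuous Optimization: Convergence and Cost Analysis", arXiv:2512.13993, 2025.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *J. Optim. Theory Appl.*, Vol. 155, pp. 855-882, 2012.

[Roy.2] J. O. Royset and R. Szechtman, "Optimal Budget Allocation for Sample Average Approximation", *Operations Research*, Vol. 61, pp. 762-776, 2013.

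[Van.1] G. Van Dessel and F. Glineur, "Optimal Inexactness Schedules for Tunable Oracle Based Methods", arXiv:2309.07787, 2023.

[Wei.1] S. Weissmann, A. Wilson and J. Zech, "Multilevel Optimization for Inverse Problems", arXiv:2204.13732, 2022.
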